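\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{On the log-concavity of the densities of linear combinations of matroid lattice polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The density of a nonzero linear combination of lattice polynomials of $n$ independent standard uniform variables is an average of $n!$
B-splines. Each of them is log-concave, and we ask when the average is. We study the lattice polynomials that list, in increasing order, the
weights in a minimum basis of a matroid. A nonzero vector of nonnegative coefficients gives a log-concave density for every matroid of the
corresponding rank if and only if it is nonincreasing. For $n\geqslant 2$, the $(n-1)$st root of the density is then concave inside its support.
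We also prove that the minimum weight of a basis, in any matroid of positive rank, has a log-concave density whenever the weights are independent
with a common log-concave density. For such weights, the length of the minimal spanning tree of a finite connected graph is therefore unimodal,
and its central limit theorems hold in local form.
\end{abstract}

\end{frontmatter}

%---------------------------------------------------------------------------------------------- Section 1
\section{Introduction}

Consider independent random variables $X_1,\ldots,X_n$, uniform on $[0,1]$, and aggregate them by a nonzero linear combination $h$ of lattice
polynomials, that is, of functions built from the variables with $\wedge=\min$ and $\vee=\max$. Such an $h$ is also called a {\em Lov\'asz
extension}\/ or, if it is nondecreasing, a discrete {\em Choquet integral}. Marichal and Kojadinovic \cite{MarKoj08} showed that the density of
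$Y_h:=h(\bX)$ is
\begin{equation}\label{eq:MK}
f_h(y)=\frac 1{n!}\sum_{\sigma\in\mathfrak{S}_n}M(y\mid h_0^{\sigma},\ldots,h_n^{\sigma}).
\end{equation}
Here $h_k^{\sigma}$ is the value of $h$ at the characteristic vector of $\{\sigma(1),\ldots,\sigma(k)\}$, and $M$ is the B-spline with the
indicated knots. Every B-spline is log-concave \cite{CurSch66}, but an average of log-concave densities need not even be unimodal. It is thus
natural to ask for which $h$ the average (\ref{eq:MK}) is log-concave.

Two answers are classical. For weighted sums and for linear combinations of order statistics, $f_h$ measures parallel sections of a single convex
body, the cube or a simplex, and $f_h^{1/(n-1)}$ is concave on its support by Brunn's theorem (see \cite{CurSch66}, and \cite{Mar26} for a survey
of sections of simplices). In general the level sets of $h$ are not flat and this argument is unavailable. When $h$ is concave, Pr\'ekopa's
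theorem \cite{Pre73} gives only the weaker fact that $\Pr[Y_h\geqslant y]$ is log-concave. The later paper \cite{KojMar09} deals with formulas and
approximations for other input distributions. A much studied instance of $Y_h$ is the length of the minimal spanning tree of a graph with random
edge lengths. There are results on its mean \cite{LiZha10,Ste02}, on its exact law for exponential lengths \cite{Kul88}, and on its asymptotic
normality \cite{ChaSen17,Jan95}. We know of no earlier work on its unimodality for a general graph.

In this note we give a third answer, which comes from matroids. Let $p_1\leqslant\cdots\leqslant p_d$ be the weights in a minimum basis of a
matroid of rank $d\geqslant 1$. These are lattice polynomials. For nonnegative $c_1,\ldots,c_d$, not all zero, we prove that $h=\sum_k c_kp_k$ has
a log-concave density $f_h$ for every such matroid exactly when $c_1\geqslant\cdots\geqslant c_d$ (Theorem~\ref{thm:Coef}). Brunn's conclusion
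then holds, and it holds jointly in $y$ and in the sides of a box $\prod_i[0,b_i]$ replacing the cube (Theorem~\ref{thm:Box}). For the total
weight $p_1+\cdots+p_d$, log-concavity persists when the uniform density is replaced by any common log-concave density (Theorem~\ref{thm:IID}).
Concavity of $h$ does not explain these results: we show that the density of a concave Choquet integral can have arbitrarily many modes.

The closest earlier result is discrete. Anari, Oveis Gharan, and Vinzant \cite{AOV21} proved that the basis generating polynomial of a matroid is
log-concave on the positive orthant; see also \cite{ALOV24,BraHuh20}. This statement is the limit $y\to 0$ of Theorem~\ref{thm:Box}. We borrow from
\cite{ALOV24,BraHuh20,SheHan19} the idea of controlling the Hessian of a function by the Hessians of its partial derivatives. Here the derivative
in $y$ is not covered by the induction hypothesis. We therefore let the box grow from a point, and use a maximum principle for matrices of the
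kind introduced by Hamilton \cite{Ham86}.

Section 2 introduces the lattice polynomials of a matroid and isolates the one combinatorial property that we need. Section 3 contains the
theorems and their proofs. Section 4 applies them to aggregation theory and to spanning trees.

We write $[n]:=\{1,\ldots,n\}$, $A+i:=A\cup\{i\}$, and $A-i:=A\setminus\{i\}$. The vector $\bx_{-i}$ is $\bx$ without its $i$th coordinate,
$\mathbf{1}:=(1,\ldots,1)$, and $[0,\bb]:=\prod_i[0,b_i]$. For matroids we follow \cite{Oxl11}.

%---------------------------------------------------------------------------------------------- Section 2
\section{Lattice polynomials of a matroid}

We first describe the concave Choquet integrals, and then single out those to which our results apply.

A {\em polymatroid}\/ on $[n]$ is a function $\rho:2^{[n]}\to\R$ with $\rho(\varnothing)=0$ whose increments $\rho(A+i)-\rho(A)$ are nonnegative
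and nonincreasing in $A$. Setting $\rho_k^{\sigma}:=\rho(\{\sigma(1),\ldots,\sigma(k)\})$, we define $h_{\rho}:\R^n\to\R$ by
\begin{equation}\label{eq:hrho}
h_{\rho}(\bx):=\sum_{k=1}^n\big(\rho_k^{\sigma}-\rho_{k-1}^{\sigma}\big)\,x_{\sigma(k)}
\qquad (x_{\sigma(1)}\leqslant\cdots\leqslant x_{\sigma(n)}).
\end{equation}
This is the Lov\'asz extension of $A\mapsto\rho([n])-\rho([n]\setminus A)$. It is Lipschitz, nondecreasing, and positively homogeneous. By
Lov\'asz's theorem \cite{Lov83}, the functions $h_{\rho}$ are exactly the concave Choquet integrals.

Now take a matroid on $[n]$, with rank function $r$ and rank $d:=r([n])$. Its {\em lattice polynomials}\/ are
$$
p_k(\bx):=\bigwedge_{\substack{I\ \mathrm{independent}\\ |I|=k}}\ \bigvee_{i\in I}x_i\qquad (k=1,\ldots,d).
$$
Thus $p_k(\bx)$ is the least $t$ for which $\{i\mid x_i\leqslant t\}$ has rank at least $k$. It is the $k$th weight selected by the greedy
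algorithm. By (\ref{eq:hrho}),
\begin{equation}\label{eq:rhoc}
\sum_{k=1}^d c_k\,p_k=h_{\rho},\qquad\mbox{where}\quad \rho(A):=c_1+\cdots+c_{r(A)}.
\end{equation}
Taking all $c_k=1$ gives the minimum weight of a basis,
$$
h_r(\bx)=\min_{B\ \mathrm{basis}}\ \sum_{i\in B}x_i.
$$

Let $\rho$ be a polymatroid and let $i,j$ be distinct elements of $S\subseteq[n]$. We call $i$ and $j$ {\em twins in $S$}\/ if
$\rho(A+i)=\rho(A+j)$ for all $A\subseteq S-i-j$. Their {\em interaction in $S$}\/ is
$$
\kappa_S(i,j):=\rho(S-i)+\rho(S-j)-\rho(S)-\rho(S-i-j).
$$
We say that $\rho$ has the {\em twin property}\/ if, for every $S$, any two elements with nonzero interaction in $S$ are twins in $S$. This
property passes to the restriction $\rho\setminus i$ of $\rho$ to the subsets of $[n]-i$.

\begin{lem}\label{lem:Twin}
If $c_1\geqslant\cdots\geqslant c_d\geqslant 0$, then the function $\rho$ in (\ref{eq:rhoc}) is a polymatroid with the twin property.
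\end{lem}

\begin{pf*}{Proof.}
The increment $\rho(A+i)-\rho(A)$ equals $c_{r(A)+1}$ if $r(A+i)>r(A)$ and $0$ otherwise. It is therefore nonnegative and nonincreasing in $A$.

Let $R:=S-i-j$. If $r(R+i)=r(R)$, then also $r(S)=r(R+j)$, and so $\kappa_S(i,j)=0$. The same holds with $i$ and $j$ exchanged. Hence, if
$\kappa_S(i,j)\neq 0$, each of $i$ and $j$ raises the rank of $R$, and thus the rank of every $A\subseteq R$. This gives
$r(A+i)=r(A)+1=r(A+j)$.\qed
\end{pf*}

The interactions govern the dependence of $h_{\rho}$ on its largest variables. Put
$$
w_i:=\rho([n])-\rho([n]-i),\qquad R_i(\bx):=h_{\rho}(\bx)-h_{\rho\setminus i}(\bx_{-i})-w_ix_i.
$$
Using (\ref{eq:hrho}) with a permutation that ends with $i$, or with $i,j$, we find
\begin{equation}\label{eq:Ri}
R_i(\bx)=
\begin{cases}
0, & \mbox{if no coordinate exceeds $x_i$},\\
\kappa_{[n]}(i,j)\,(x_i-x_j), & \mbox{if only $x_j$ exceeds $x_i$}.
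\end{cases}
\end{equation}

\begin{rem}\label{rem:1}
The functions $h_{\rho}$ for which $\rho$ has the twin property include the following.
\begin{enumerate}
\item The length of the minimal spanning tree of a connected graph. This is $h_r$ for the graphic matroid.

\item Linear combinations of the increasing order statistics with nonnegative nonincreasing coefficients. These come from $r(A)=|A|$.

\item Sums of functions of this class that depend on disjoint sets of variables, since elements of different sets have zero interaction. Weighted
sums with nonnegative weights are a special case.
\end{enumerate}
\end{rem}

%---------------------------------------------------------------------------------------------- Section 3
\section{Log-concavity of the densities}

A nonnegative function on a convex set is {\em log-concave}\/ if its logarithm, with values in $[-\infty,\infty)$, is concave. Products and
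pointwise limits preserve this property. We rely on two further known facts.
\begin{enumerate}
\item[(P)] Integrating a log-concave function over some of its variables gives a log-concave function of the others \cite{Pre73}.

\item[(L)] If log-concave densities $f_m$ converge in distribution to a density $f$, then $f$ has a log-concave version. If $f$ is continuous,
then $f_m\to f$ uniformly \cite[Proposition 2]{CulSam10}.
\end{enumerate}

We work with a smoothed density. Let $\psi$ be the centered normal density with variance $\varepsilon^2>0$, let $\omega\geqslant 0$, and let
$\tau:[0,\infty)\to\R$ be strictly increasing and of class $C^{\infty}$. For a polymatroid $\rho$ on $[n]$, define
\begin{align*}
\Psi(y,\bx)&:=\psi\big(y-h_{\rho}(\tau(x_1),\ldots,\tau(x_n))\big)\,e^{-\omega(x_1+\cdots+x_n)},\\
G_{\rho}(y,\bb)&:=\int_{[0,\bb]}\Psi(y,\bx)\dd\bx\qquad\big((y,\bb)\in\Omega:=\R\times(0,\infty)^n\big).
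\end{align*}
For $n=0$ we set $G_{\rho}:=\psi$. The uniform distribution corresponds to $\tau(x)=x$ and $\omega=0$. We often write $G$ for $G_{\rho}$. The
coordinates of $\R^{n+1}$ are indexed by $0,\ldots,n$, so that $\partial_0=\partial/\partial y$ and $\partial_i=\partial/\partial b_i$.

\begin{lem}\label{lem:Reg}
\begin{enumerate}
\item[(i)] $G$ is positive and of class $C^2$ on $\Omega$. For distinct $i,j\in[n]$,
$$
\partial_iG=\int\Psi\big|_{x_i=b_i},\quad
\partial_i\partial_jG=\int\Psi\big|_{x_i=b_i,\,x_j=b_j},\quad
\partial_i^2G=\int\frac{\partial\Psi}{\partial x_i}\Big|_{x_i=b_i},
$$
where each remaining variable $x_k$ is integrated over $[0,b_k]$.

\item[(ii)] On each chamber $\{(y,\bb)\in\Omega\mid b_{\sigma(1)}\leqslant\cdots\leqslant b_{\sigma(n)}\}$, the function $G$ agrees with a
$C^{\infty}$ function defined on $\R^{n+1}$.

\item[(iii)] For fixed $y$ and all small $s>0$, the Hessian of $\log G$ at $(y,s\mathbf{1})$ is negative definite.
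\end{enumerate}
\end{lem}

\begin{pf*}{Proof.}
(i) The function $\Psi$ and its derivatives in $y$ are continuous. This gives the existence and continuity of all derivatives of order at most two,
except $\partial_i^2G$. Moreover $\Psi$ is locally Lipschitz, and it is smooth near any point where the $x_k$ are distinct. For fixed $x_i=b_i$,
almost every $\bx_{-i}$ gives such a point. Dominated convergence then yields both the formula for $\partial_i^2G$ and its continuity.

(ii) Assume that $b_1\leqslant\cdots\leqslant b_n$ and put $b_0:=0$. Cut $[0,\bb]$ into the cells $\prod_i[b_{m_i-1},b_{m_i}]$, where
$1\leqslant m_i\leqslant i$. In each cell substitute
$$
x_i=b_{m_i-1}+u_i\,(b_{m_i}-b_{m_i-1})\qquad(\bu\in[0,1]^n).
$$
The Jacobian is a polynomial in $\bb$. Sorting the pairs $(m_i,u_i)$ lexicographically sorts the $x_i$, for every $\bb$ in the chamber. So
$h_{\rho}(\tau(x_1),\ldots,\tau(x_n))$ is a linear combination of the $\tau(x_i)$ whose coefficients are bounded and do not depend on $\bb$. After
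extending $\tau$ smoothly to $\R$, we obtain an integral over $\bu$ that is smooth in $(y,\bb)\in\R^{n+1}$.

(iii) Let $\psi_0(y):=\Psi(y,\mathbf{0})$, which is a translate of $\psi$. By (i), at the point $(y,s\mathbf{1})$ we have, for derivatives of
total order at most two and distinct $i,j\in[n]$,
\begin{align*}
\partial_0^aG&=s^n\big(\psi_0^{(a)}(y)+O(s)\big), & \partial_0^a\partial_iG&=s^{n-1}\big(\psi_0^{(a)}(y)+O(s)\big),\\
\partial_i\partial_jG&=s^{n-2}\big(\psi_0(y)+O(s)\big), & \partial_i^2G&=O(s^{n-1}).
\end{align*}
With $D:=\mathrm{diag}(1,s,\ldots,s)$, it follows that $D(\nabla^2\log G)D$ tends to $-\mathrm{diag}(\varepsilon^{-2},1,\ldots,1)$ as
$s\to 0$.\qed
\end{pf*}

From now on, ``twins'' means twins in $[n]$. In view of (\ref{eq:Ri}), we compare $\partial_iG$ with the $C^2$ function
$$
H_i(y,\bb):=e^{-\omega b_i}\,G_{\rho\setminus i}\big(y-w_i\tau(b_i),\bb_{-i}\big).
$$
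The two agree when $b_i$ is a longest side of the box. When several sides are longest, their second derivatives may differ. The twin property
confines this difference to directions that separate twins. For $T\subseteq[n]$, let
$$
W_T:=\{\xi\in\R^{n+1}\mid \xi_i=\xi_j\ \mbox{for all twins}\ i,j\in T\}.
$$

\begin{lem}\label{lem:Contact}
Assume that $\rho$ has the twin property. Let $z=(y,\bb)\in\Omega$ and $T:=\{i\mid b_i=\max_kb_k\}$. For $i\in T$ and $\xi\in W_T$, we have
$$
\partial_iG(z+t\xi)=H_i(z+t\xi)+O(t^3)\qquad(t\downarrow 0).
$$
\end{lem}

\begin{pf*}{Proof.}
Write $z+t\xi=(y',\bb')$. Since $\psi$ is Lipschitz, Lemma~\ref{lem:Reg}(i) bounds the difference by a constant times the integral of
$|R_i(\tau(x_1),\ldots,\tau(x_n))|$ over $\bx_{-i}\in[0,\bb'_{-i}]$, with $x_i=b'_i$.

Let $t$ be small. In this domain, $x_j>x_i$ is possible only if $j\in T$ and $\xi_j>\xi_i$, and then $x_j-x_i=O(t)$. Such a $j$ is not a twin of
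$i$, because $\xi\in W_T$. Hence $\kappa_{[n]}(i,j)=0$. By (\ref{eq:Ri}), the integrand vanishes unless at least two coordinates exceed $x_i$, which
happens on a set of measure $O(t^2)$. On that set the integrand is $O(t)$, since it is locally Lipschitz and vanishes once those coordinates are
lowered to $x_i$.\qed
\end{pf*}

The next result is the induction step for both Theorem~\ref{thm:Box} and Theorem~\ref{thm:IID}.

\begin{prop}\label{prop:Step}
Let $n\geqslant 1$ and let $\rho$ have the twin property. Assume that
\begin{enumerate}
\item[(a)] $H_1,\ldots,H_n$ are log-concave on $\Omega$;

\item[(b)] for all twins $i,j$, we have $\partial_i^2G\leqslant\partial_i\partial_jG$ wherever $b_i=b_j=\max_kb_k$.
\end{enumerate}
Then $G$ is log-concave on $\Omega$.
\end{prop}

\begin{pf*}{Proof.}
Fix $(y,\bb)\in\Omega$ and, for $s>0$, set
$$
z(s):=(y,b_1\wedge s,\ldots,b_n\wedge s),\qquad Q(s):=-(\nabla^2\log G)(z(s)).
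$$
By Lemma~\ref{lem:Reg}, $Q(s)$ is continuous in $s$ and positive definite for small $s$. We must show that it is positive semidefinite at
$s=\max_kb_k$. So let $0<s_0<s_1\leqslant\max_kb_k$ be such that no $b_k$ lies in $(s_0,s_1)$ and $Q(s_0)$ is positive semidefinite. By
continuity, it suffices to prove that $Q(s)$ is positive semidefinite for $s_0<s<s_1$.

Put $T:=\{i\mid b_i\geqslant s_1\}$ and $W:=W_T$. For $s\in[s_0,s_1]$, the sides $b_i\wedge s$ with $i\in T$ equal $s$, and the others are constant
and at most $s_0$.

We first consider $W^{\perp}$. It is spanned by the vectors $\mathbf{e}_i-\mathbf{e}_j$, where $i,j\in T$ are twins and the $\mathbf{e}_i$ are the
coordinate vectors. The transposition of two such twins preserves $G$ and fixes $z(s)$, so it commutes with $Q(s)$. Its eigenspace for $-1$ is the
line spanned by $\mathbf{e}_i-\mathbf{e}_j$. This vector is therefore an eigenvector of $Q(s)$. Since $\partial_iG=\partial_jG$ at $z(s)$, its
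eigenvalue is
$$
Q_{ii}(s)-Q_{ij}(s)=\frac{\partial_i\partial_jG-\partial_i^2G}{G}(z(s)),
$$
which is nonnegative by (b). Thus $Q(s)$ preserves $W^{\perp}$ and $W$, and it is positive semidefinite on $W^{\perp}$.

Next we derive a differential inequality on $W$. Fix $\xi\in W$ and $s\in(s_0,s_1)$. For $s'$ near $s$ and small $t\geqslant 0$, the points
$z(s')+t\xi$ lie in a single chamber, namely one that sorts the pairs $(b_i\wedge s,\xi_i)$ lexicographically. By Lemma~\ref{lem:Reg}(ii),
$\ell(s',t):=\log G(z(s')+t\xi)$ agrees there with a smooth function. As $G$ is of class $C^2$,
$$
\partial_t^2\ell(s',0)=-\langle Q(s')\xi,\xi\rangle,\qquad
\partial_{s'}\ell(s,t)=\sum_{i\in T}(\partial_i\log G)(z(s)+t\xi).
$$
By Lemma~\ref{lem:Contact}, the $i$th term of the last sum is $g_i(t)+O(t^3)$, where $g_i(t):=(H_i/G)(z(s)+t\xi)$ is of class $C^2$. Comparing
Taylor coefficients in $t$, and exchanging the derivatives of $\ell$, we obtain
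$$
g_i(0)=\pi_i,\qquad g_i'(0)=-(Q(s)\xi)_i,\qquad
\frac{\mathrm{d}}{\mathrm{d}s}\langle Q(s)\xi,\xi\rangle=-\sum_{i\in T}g_i''(0),
$$
where $\pi_i:=(\partial_i\log G)(z(s))>0$. By (a), $(\log g_i)''(0)\leqslant\langle Q(s)\xi,\xi\rangle$. The identity
$g_i''=g_i\,(\log g_i)''+(g_i')^2/g_i$ now gives
\begin{equation}\label{eq:Riccati}
\frac{\mathrm{d}}{\mathrm{d}s}\langle Q(s)\xi,\xi\rangle\geqslant
-\sum_{i\in T}\Big(\pi_i\,\langle Q(s)\xi,\xi\rangle+\frac{(Q(s)\xi)_i^2}{\pi_i}\Big).
\end{equation}

Finally, let $\mu(s)$ be the least eigenvalue of $Q(s)$ on $W$. It is continuous, and $\mu(s_0)\geqslant 0$. Let $C$ be an upper bound for
$\sum_{i\in T}(\pi_i+|\mu|/\pi_i)$ on $[s_0,s_1]$. If $\xi\in W$ is a unit eigenvector for $\mu(s)$, then the right-hand side of (\ref{eq:Riccati})
is at least $-C|\mu(s)|$.

Suppose that $\mu$ is negative somewhere in $(s_0,s_1)$. For small $\delta>0$, the function $\mu(s)+\delta e^{(C+1)s}$ then has a first zero
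$s_*\in(s_0,s_1)$. Let $\xi\in W$ be a unit eigenvector for $\mu(s_*)$. The function
$$
s\mapsto\langle Q(s)\xi,\xi\rangle+\delta e^{(C+1)s}
$$
is positive on $[s_0,s_*)$ and vanishes at $s_*$, so its derivative at $s_*$ is nonpositive. But by (\ref{eq:Riccati}) this derivative is at least
$-C|\mu(s_*)|+(C+1)|\mu(s_*)|>0$. This contradiction shows that $\mu\geqslant 0$.\qed
\end{pf*}

Assume now that $\rho([n])>0$. The box $[0,\bb]$ can be cut into simplices on each of which $h_{\rho}$ is linear and nonconstant. Hence the image
under $h_{\rho}$ of Lebesgue measure on $[0,\bb]$ has a density $\phi(\cdot,\bb)$ that is a finite combination of B-splines \cite{CurSch66}. At a
jump we define it as the mean of its one-sided limits. Note that $\phi(\cdot,\mathbf{1})$ is the density (\ref{eq:MK}) for $h=h_{\rho}$.

\begin{thm}\label{thm:Box}
Let $\rho$ be a polymatroid on $[n]$ with the twin property and with $\rho([n])>0$. Then $\phi$ is log-concave on $\Omega$. If $n\geqslant 2$, then
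$\phi^{1/(n-1)}$ is concave on the convex cone $\{(y,\bb)\in\Omega\mid 0<y<h_{\rho}(\bb)\}$.
\end{thm}

\begin{pf*}{Proof.}
Take $\tau(x)=x$ and $\omega=0$. We show by induction on $n$ that $G_{\rho}$ is log-concave for every $\rho$ with the twin property, including
$\rho=0$. This is clear for $n=0$. For $n\geqslant 1$ we apply Proposition~\ref{prop:Step}. Condition (a) holds because $H_i$ is
$G_{\rho\setminus i}$ composed with a linear map.

To check (b), let $i,j$ be twins and let $b_i=b_j=s$ be the longest side. Then $w_i=w_j=:w$, and
$\partial\Psi/\partial x_i=-w\,\psi'(y-h_{\rho}(\bx))$ almost everywhere on the face $x_i=s$. If $w=0$, then
$\partial_i^2G=0<\partial_i\partial_jG$. If $w>0$, fix $x_i=s$ and the $x_k$ with $k\neq i,j$, and let $\gamma(t)$ be the value of $h_{\rho}$ at
$x_j=t\in[0,s]$. By (\ref{eq:hrho}), $\gamma$ is piecewise linear, and its slopes are nonincreasing and at least $w$. So $\theta:=w/\gamma'$ is a
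nondecreasing step function with values in $(0,1]$. With $u(t):=\psi(y-\gamma(t))>0$, integration by parts gives
\begin{align*}
-w\int_0^s\psi'(y-\gamma(t))\dd t&=\int_0^s\theta(t)\,u'(t)\dd t\\
&=\theta(s-)u(s)-\theta(0+)u(0)-\int_{(0,s)}u\dd\theta\ \leqslant\ u(s).
\end{align*}
Integrating over the $x_k$ and using Lemma~\ref{lem:Reg}(i), we obtain (b). This completes the induction.

Since $G_{\rho}(\cdot,\bb)$ is the convolution of $\phi(\cdot,\bb)$ with $\psi$, we have $G_{\rho}\to\phi$ pointwise as $\varepsilon\to 0$. Hence
$\phi$ is log-concave.

The cone in the statement is convex because $h_{\rho}$ is concave. The function $\phi$ is positive on it, since $\phi(\cdot,\bb)$ is log-concave
with support $[0,h_{\rho}(\bb)]$. By scaling, $F:=\phi^{1/(n-1)}$ is homogeneous of degree one. For $z,z'$ in the cone, $(z+z')/(F(z)+F(z'))$ is a
convex combination of $z/F(z)$ and $z'/F(z')$, two points at which $\phi=1$. Log-concavity gives $F(z+z')\geqslant F(z)+F(z')$, so $F$ is
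concave.\qed
\end{pf*}

We can now determine the nonnegative coefficients that work for all matroids.

\begin{thm}\label{thm:Coef}
Let $c_1,\ldots,c_d\geqslant 0$, not all zero. The following are equivalent.
\begin{enumerate}
\item[(i)] For every matroid of rank $d$, the density $f_h$ associated with $h=\sum_kc_kp_k$ is log-concave.

\item[(ii)] $c_1\geqslant\cdots\geqslant c_d$.
\end{enumerate}
If they hold and the matroid has $n\geqslant 2$ elements, then $f_h^{1/(n-1)}$ is concave on $(0,c_1+\cdots+c_d)$.
\end{thm}

\begin{pf*}{Proof.}
By Lemma~\ref{lem:Twin} and Theorem~\ref{thm:Box}, (ii) implies (i) and the last assertion.

Suppose that (ii) fails, and let $k$ be the largest index with $c_k<c_{k+1}$. Rename $c_k,\ldots,c_d$ as $a_1,\ldots,a_m$, so that $a_1<a_2$ and
$a_2\geqslant\cdots\geqslant a_m$. Consider the matroid whose bases take one element from each of $d$ disjoint blocks. Its lattice polynomials are
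the order statistics of the block minima. Give $k-1$ blocks the size $N^2$ and the others the sizes $\lfloor\lambda_iN\rfloor$, where
$\lambda_1,\ldots,\lambda_m>0$. As $N\to\infty$, $NY_h$ converges in distribution to
$$
Y:=a_1E_{(1)}+\cdots+a_mE_{(m)},
$$
where $E_{(1)}\leqslant\cdots\leqslant E_{(m)}$ are the order statistics of independent exponential variables $E_i$ with rates $\lambda_i$. We will
choose the rates so that the density of $Y$ satisfies
\begin{equation}\label{eq:Tail}
f(y)=\alpha e^{-\mu y}+(\alpha'+o(1))\,e^{-\mu'y}\qquad(y\to\infty),
\end{equation}
with $\alpha,\alpha'>0$ and $\mu<\mu'$. Then $\log f(y)+\mu y$ approaches a finite limit strictly from above, which no concave function does. By
(L), this contradicts (i).

Put $C_j:=a_{m-j+1}+\cdots+a_m$. Given the order of the $E_i$, the spacings $E_{(1)},E_{(2)}-E_{(1)},\ldots$ are independent and exponential. So
$Y$ is conditionally a sum of independent exponential variables with rates
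$$
\mu_S:=\frac 1{C_{|S|}}\sum_{i\in S}\lambda_i,
$$
where $S$ runs through the nonempty sets of a maximal chain in $2^{[m]}$. Terms with $C_{|S|}=0$ are omitted, and we put $\mu_S:=\infty$ for them.
Every chain has positive probability.

Assume first that $a_2>a_m$, so that $m\geqslant 3$. Choose $\beta$ with $\max\{a_1,C_{m-1}/(m-1)\}<\beta<a_2$, and set
$$
\lambda_1=\lambda_2:=\beta,\qquad\lambda_3=\cdots=\lambda_m:=\frac{C_{m-1}-\beta}{m-2}.
$$
Then $C_j/j\leqslant C_{m-2}/(m-2)<\lambda_3<\beta$ for $1\leqslant j\leqslant m-2$, and $\sum_i\lambda_i=C_{m-1}+\beta>C_m$. It follows that
$\mu_S=1$ for $S=[m]-1$ and $S=[m]-2$, while $\mu_S>1$ for all other $S$. After a small increase of $\lambda_2$, these two sets have rates
$\mu<\mu'$ and all other rates exceed $\mu'$. No chain contains both sets. A chain containing one of them contributes a positive multiple of the
corresponding exponential, plus $o(e^{-\mu'y})$, and any other chain contributes $o(e^{-\mu'y})$. This proves (\ref{eq:Tail}).

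Assume now that $a_2=\cdots=a_m$, and scale this value to $1$. The first spacing is independent of the others, and $Y$ differs from $\sum_iE_i$
only in the coefficient of that spacing, which is $C_m<m$ instead of $m$. If $\sum_i\lambda_i=m$, we thus have
$$
\mathbf{E}[e^{-tY}]=\frac{1+t}{1+C_mt/m}\,\prod_{i=1}^m\frac{\lambda_i}{\lambda_i+t}.
$$
Choose the rates close to $1$, with sum $m$ and with $\lambda_1<1<\lambda_2<\cdots<\lambda_m<m/C_m$. The two rightmost poles are $-\lambda_1$ and
$-\lambda_2$. They are simple and both residues are positive, so partial fractions give (\ref{eq:Tail}).\qed
\end{pf*}

For the total weight of a minimum basis, the uniform distribution can be replaced by any log-concave one.

\begin{thm}\label{thm:IID}
Let $X_1,\ldots,X_n$ be independent with a common log-concave density $q$. For every matroid on $[n]$ of positive rank, the minimum and the maximum
of $\sum_{i\in B}X_i$ over the bases $B$ have log-concave densities.
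\end{thm}

\begin{pf*}{Proof.}
Replacing $\bX$ with $-\bX$, we need only treat the minimum $h_r(\bX)$. It has a density, because it always equals one of finitely many nonempty
sums of the $X_i$.

We may assume that $q$ vanishes on some half-line $(-\infty,a)$ and is positive and smooth on $[a,\infty)$. Indeed, convolving $q$ with a narrow
normal density and then conditioning on $[a,\infty)$ preserves log-concavity. Such densities approximate $q$ in distribution, and (L) applies since
$h_r$ is continuous.

The function $\Lambda(t):=-\log\int_t^{\infty}q$ is convex by (P). It is a smooth bijection from $[a,\infty)$ to $[0,\infty)$ with $\Lambda'>0$.
We take $\omega=1$ and $\tau:=\Lambda^{-1}$, which is smooth, increasing, and concave. The substitution $t=\tau(x)$ turns $e^{-x}\dd x$ into
$q(t)\dd t$.

We prove by induction on $n$ that $G_r$ is log-concave for every matroid, of any rank. The case $n=0$ is clear. For $n\geqslant 1$, each $w_i$ is
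$0$ or $1$.

If all the $w_i$ vanish, then $H_i=e^{-b_i}G_{r\setminus i}(y,\bb_{-i})$ is log-concave. Moreover, where $b_i$ is a longest side,
Lemma~\ref{lem:Reg}(i) gives $\partial_i^2G=-\partial_iG<0<\partial_i\partial_jG$ for $j\neq i$. We conclude by Lemma~\ref{lem:Twin} and
Proposition~\ref{prop:Step}.

Otherwise some $w_i$ equals $1$. Then $i$ belongs to every basis, so $h_r(\bx)=h_{r\setminus i}(\bx_{-i})+x_i$ and
$G_r(y,\bb)=\Gamma(y,\bb_{-i},\tau(b_i))$, where
$$
\Gamma(y,\bb_{-i},c):=\int_a^cG_{r\setminus i}(y-t,\bb_{-i})\,q(t)\dd t\qquad(c>a).
$$
The function $\Gamma$ is log-concave by (P), and it increases with $c$. Since $\tau$ is concave, $G_r$ is log-concave. This completes the
induction.

As $s\to\infty$, $G_r(y,s\mathbf{1})$ tends to $\mathbf{E}[\psi(y-h_r(\bX))]$. This is the density of $h_r(\bX)$ plus an independent centered
normal variable of variance $\varepsilon^2$, and it is therefore log-concave. We let $\varepsilon\to 0$ and use (L).\qed
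\end{pf*}

The joint concavity in Theorem~\ref{thm:Box} also covers some inputs that are not identically distributed.

\begin{cor}\label{cor:Mix}
Let $\rho$ be as in Theorem~\ref{thm:Box}. Let $X_1,\ldots,X_n$ be independent and positive, with densities $x\mapsto\int_x^{\infty}q_i$ for some
log-concave functions $q_i$ on $(0,\infty)$. Then $h_{\rho}(\bX)$ has a log-concave density. This applies to exponential and to half-normal
variables with arbitrary scales.
\end{cor}

\begin{pf*}{Proof.}
By Fubini's theorem the density is $\int\phi(y,\bb)\prod_iq_i(b_i)\dd\bb$. Apply Theorem~\ref{thm:Box} and (P).\qed
\end{pf*}

\begin{rem}\label{rem:2}
\begin{enumerate}
\item[(i)] The exponent $1/(n-1)$ cannot be increased, since $f_h(y)=n(1-y)^{n-1}$ for $h=\min$.

\item[(ii)] Take $\rho=r$, of rank $d\geqslant 1$. By Theorem~\ref{thm:Box} and (P), $V(y,\bb):=\int_0^y\phi(t,\bb)\dd t$ is log-concave in $\bb$.
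It is the volume of the union, over the bases $B$, of the sets $\{\bx\in[0,\bb]\mid\sum_{i\in B}x_i\leqslant y\}$. Two of these sets meet in volume
$O(y^{d+1})$, so
$$
\lim_{y\downarrow 0}\frac{d!}{y^d}\,V(y,\bb)=\sum_{B\ \mathrm{basis}}\ \prod_{i\notin B}b_i.
$$
This is the basis generating polynomial of the dual matroid. We recover its log-concavity on the positive orthant, which was proved in
\cite{AOV21}.

\item[(iii)] Theorem~\ref{thm:IID} does not extend to arbitrary independent log-concave weights. If $X_1$ and $X_2$ are uniform on $[0,2]$ and
$[1,2]$, the density of $X_1\wedge X_2$ jumps at the interior point $1$.

\item[(iv)] The twin property is sufficient but not necessary for the log-concavity of $f_{h_{\rho}}$. For $n=2$, formula (\ref{eq:MK}) averages
two triangular densities with the same support, so it is always log-concave. We do not characterize all $h$ with log-concave $f_h$. We also leave
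open whether Theorem~\ref{thm:IID} holds for all nonincreasing coefficients $c_k\geqslant 0$.
\end{enumerate}
\end{rem}

%---------------------------------------------------------------------------------------------- Section 4
\section{Application to aggregation theory and to spanning trees}

A mean and a standard deviation describe an aggregated score well only if its density has a reasonable shape. For uniform inputs,
Theorem~\ref{thm:Box} guarantees a unimodal density for any nonzero concave Choquet integral in which criteria interact only when they are
interchangeable, in the sense of the twin property. The same follows for the dual, convex, integral $\rho([n])-h_{\rho}(\mathbf{1}-\bx)$. The
guarantee is lost if we assume only concavity, even for sums of the functions $h_r$.

\begin{exmp}
Let $h(\bx)=(x_1\wedge x_2)+(x_1\wedge x_3)+(x_1\wedge x_4)$. By (\ref{eq:MK}),
$$
f_h(y)=\tfrac 12M(y\mid 0,0,1,2,3)+\tfrac 14M(y\mid 0,0,0,2,3)+\tfrac 14M(y\mid 0,0,0,0,3).
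$$
For $0<y<1$ this equals
$$
\tfrac{13}{81}(3-y)^3-\tfrac 58(2-y)^3+(1-y)^3=\tfrac 13+\tfrac 16y+\tfrac{25}{36}y^2+O(y^3).
$$
Hence $f_hf_h''-(f_h')^2$ tends to $\frac{25}{54}-\frac 1{36}>0$ as $y\downarrow 0$, and $f_h$ is not log-concave.
\end{exmp}

With more variables, the number of modes is unbounded.

\begin{prop}
For every $m\geqslant 1$ there are a concave Choquet integral $h$, a level $\theta>0$, and continuity points $y_1<\cdots<y_{2m}$ of $f_h$ at which
$f_h-\theta$ is alternately positive and negative. One can take for $h$ a positive combination of functions $h_r$.
\end{prop}

\begin{pf*}{Proof.}
Let $N$ be a multiple of $m$. For $1\leqslant k\leqslant N$ and $\bu\in[0,1]^N$, with order statistics $u_{(1)}\leqslant\cdots\leqslant u_{(N)}$,
the sum of the $k$ smallest numbers among $x_1\wedge x_2,u_1,\ldots,u_N$ is
$$
s_k(x_1,x_2,\bu):=u_{(1)}+\cdots+u_{(k-1)}+(x_1\wedge x_2\wedge u_{(k)}).
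$$
This is $h_r$ for the matroid whose bases are the sets of $k$ variables that do not contain both $x_1$ and $x_2$. With $L$ disjoint groups of
variables $\bu^1,\ldots,\bu^L$, set
$$
h:=\frac 1L\sum_{j=1}^L\sum_{l=1}^ms_{lN/m}(x_1,x_2,\bu^j).
$$
Let $Z:=X_1\wedge X_2$. By the law of large numbers, applied conditionally on $Z$, $Y_h$ converges as $L\to\infty$ to a constant plus
$\gamma_N(Z)$. Here $\gamma_N(z):=\sum_l\mathbf{E}[z\wedge U_{(lN/m)}]$, and the $U_{(k)}$ are the order statistics of $N$ independent uniform
variables. As $N\to\infty$, $\gamma_N(z)$ tends to $\gamma(z):=\sum_{l=1}^m\big(z\wedge\frac lm\big)$. So translates of the variables $Y_h$
approximate $\gamma(Z)$ in distribution.

For $\frac{l-1}m<z<\frac lm$, the density of $\gamma(Z)$ at $\gamma(z)$ is $2(1-z)/(m-l+1)$. On each of these $m$ ranges it decreases from
$\frac 2m$ to at most $\frac 2m(1-\frac 1m)$. Let $\theta:=\frac 2m(1-\frac 1{2m})$. There are then $2m$ disjoint intervals, ordered from left to
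right, on which the mean of this density is alternately above and below $\theta$. These strict inequalities persist for a sufficiently good
approximation in distribution. As $f_h$ is piecewise polynomial, the result follows.\qed
\end{pf*}

For spanning trees, on the other hand, no condition on the structure of the graph is needed.

\begin{cor}\label{cor:MST}
Consider a finite connected graph with at least two vertices and with independent edge lengths. Assume that the lengths have a common log-concave
density, or that they are exponential with arbitrary rates. Then the length of the minimal spanning tree has a log-concave density. If a sequence of
such tree lengths, after centering and scaling, converges in distribution to a nondegenerate normal law, then the densities converge uniformly.
\end{cor}

\begin{pf*}{Proof.}
Apply Theorem~\ref{thm:IID} or Corollary~\ref{cor:Mix} to the graphic matroid, and then use (L).\qed
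\end{pf*}

\begin{exmp}
Let $L_m$ be the length of the minimal spanning tree of the complete graph on $m$ vertices, with independent edge lengths uniform on $[0,1]$. For
$m=4$ the three shortest edges form a triangle with probability $\frac 15$, so by (\ref{eq:MK}) the density of $L_4$ is
$$
\tfrac 45\,M(y\mid 0,0,0,0,1,2,3)+\tfrac 15\,M(y\mid 0,0,0,1,1,2,3).
$$
By Theorem~\ref{thm:Box}, its fifth root is concave on $(0,3)$.

Janson \cite{Jan95} proved that $\sqrt m\,(L_m-\zeta(3))$ converges in distribution to a centered normal law, whose variance is
$v=6\zeta(4)-4\zeta(3)$ \cite{JanWas06}. By Corollary~\ref{cor:MST}, the density $f_m$ of this variable satisfies
$$
\lim_{m\to\infty}\ \sup_{y\in\R}\Big|f_m(y)-\frac{e^{-y^2/(2v)}}{\sqrt{2\pi v}}\Big|=0.
$$
In the same way, the central limit theorem for boxes of the integer lattice \cite[Theorem 2.4]{ChaSen17} holds in local form whenever the edge
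lengths are independent and nonnegative with a common log-concave density.
\end{exmp}

\end{document}
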